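# How Much Must a Bounded Bayesian Remember?

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent who compares two models at a time can learn to forecast correctly, provided the model space is finite and she can score each new model on all past data (Laskey, 1992). This paper removes both conditions and determines how much memory is needed. The model space is countable, the models may be dependent and nonstationary, and the agent has $S_t$ memory states at time $t$. Almost sure convergence to the correct forecasts can be guaranteed if and only if $S_t\to\infty$. Merging with the truth in total variation over the entire future can be guaranteed if and only if $\sum_t S_t^{-2}<\infty$, which amounts to about $\frac12\log_2 t$ bits. Both limits are attained by a procedure that consults two models per period and never revisits an observation.

## 1 INTRODUCTION

A Bayesian who spreads her prior over countably many models has a strong guarantee. If one of them is correct, her probabilities for all future events approach the true ones uniformly (Blackwell and Dubins, 1962). To obtain it she evaluates every model on every observation and stores the results exactly. How much of the guarantee is left to an agent who can do neither?

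Laskey (1992) studied an agent who holds a current model and an alternate, and keeps whichever has the higher posterior probability. Her main result, Theorem 3 of that paper, says that this search and revision (SR) process gives asymptotically correct forecasts on a finite model space. But SR must score each alternate on the whole past. Laskey also examined a version that forgets. She restricted it to exchangeable data and found that it does not converge with trials of fixed length.

Later work reaches stronger conclusions with greater resources. For countable spaces of arbitrary processes, the most probable model has summable forecast errors (Poland and Hutter, 2005) and merges with the truth in total variation (Hutter, 2009). Finding that model requires the likelihoods of the whole space. Saad and Blanchard (2023) obtain bounded regret from two experts per period, for a finite space and with real-valued statistics stored for each expert.

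Work on limited memory has mostly concerned independent, identically distributed data (see Berg, Ordentlich and Shayevitz, 2024). With a clock, finitely many states suffice to identify one of finitely many such hypotheses (Cover, 1969; Koplowitz, 1975). Without a clock they generally do not (Hellman and Cover, 1970). For detecting a small bias from $n$ coin flips, polynomially many states are needed at bias $n^{-1/2}$ (Braverman, Garg and Woodruff, 2020), and the transition from logarithmic to polynomial occurs at $n^{-1/3}$ (Braverman, Garg and Zamir, 2021).

In this paper I give necessary and sufficient conditions on memory for both Laskey's conclusion and Hutter's, on countable spaces of arbitrary processes. The first needs only that memory be unbounded, however slowly it grows. The second needs slightly more than $\sqrt t$ states, and the boundary is given exactly by a series test. To my knowledge neither characterization has appeared before.

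## 2 THE FORECASTING PROBLEM WITH LIMITED MEMORY

Outcomes $X_1,X_2,\ldots$ take values in a countable set $\mathcal X$. They are adapted to a filtration $\mathcal H_t$, which may contain side information. The models are indexed by $\Omega=\{1,2,\ldots\}$, a finite space being listed with repetitions. At period $t$, model $\omega$ supplies an $\mathcal H_{t-1}$-measurable distribution $p_{\omega t}$ on $\mathcal X$. Until Section 4, I assume that some model $\omega^*$ is correct. That is, $p^*_t=p_{\omega^*t}$ is the conditional distribution of $X_t$ given $\mathcal H_{t-1}$. Nothing else is assumed about the models.

A *budget* is a nondecreasing sequence of positive integers $S_t$. An agent with this budget enters period $t$ in a state $M_t$, which belongs to a fixed set of at most $S_t$ elements. She obtains the period $t$ forecasts of some models, announces a distribution $p_t$, observes $X_t$, and moves to $M_{t+1}$. Each step may depend on $t$, on $M_t$, on what she has seen during the period, and on fresh random numbers. Nothing else is carried forward, so the names of the models she holds must be stored in $M_t$.

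As in Cover (1969), the clock and computation within a period are free. The models act as outside advisors. They report only their present forecasts, and their own memory is not charged to the agent. Her random numbers are independent of $\mathcal H_\infty$, so the events and the models do not react to her search. (Laskey's formulation does not impose this last condition.)

Write $\|\cdot\|$ for total variation distance, the largest difference in the probability of an event, and let

$$\Delta(p,q)=\sum_x\frac{(q(x)-p(x))^2}{q(x)+p(x)},$$

with $0/0=0$. This is within a factor of two of the squared Hellinger distance $\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$, and is never smaller than it.

I consider three goals. The first is the conclusion of Laskey's theorem:

$$p_t(X_t)/p_t^*(X_t)\to1. \tag{1}$$

The second is that the errors be summable:

$$\sum_t\Delta(p_t,p^*_t)<\infty. \tag{2}$$

The third applies to *sequence problems*, in which $\mathcal H_t$ is generated by $X_1,\ldots,X_t$. There the forecasts of model $\omega$ determine a law $P^t_\omega$ for $(X_t,X_{t+1},\ldots)$ after any past. The agent also announces such a law $P^t$, and she *merges* with the truth if

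$$\|P^t-P^t_{\omega^*}\|\to0. \tag{3}$$

An agent *achieves* a goal if it holds with probability 1 in every problem to which the goal applies. Her rules may depend on the budget, but not on the models.

## 3 MODEL SEARCH AND REVISION

### 3.1 THE EXACT MEMORY REQUIREMENT

*Theorem 1:* Let $(S_t)$ be a budget.

(a) Some agent with this budget achieves (1) if and only if $S_t\to\infty$.

(b) Some agent with this budget achieves (2) if and only if

$$\sum_t S_t^{-2}<\infty. \tag{4}$$

The same condition is necessary and sufficient for (3).

When $S_t\to\infty$, a single agent achieves all the goals the budget permits. She consults two models per period, announces the forecasts of her current model, and with probability 1 changes that model only finitely often. The impossibility statements already hold for two models of independent binary events, even if the agent consults both in every period.

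Theorem 1 says, for example, that $\log\log\log t$ bits are enough for Laskey's conclusion. A budget of order $\sqrt t\,(\log t)^\beta$ is enough for merging exactly when $\beta>1/2$. An agent who must also store her own clock can therefore merge with $(\frac32+o(1))\log_2t$ bits.

The reason for (4) is roughly this. A counter with $S_t$ levels can register differences between forecasts down to about $1/S_t$. Smaller differences are harmless precisely when their squares are summable. Section 3.2 shows that one such counter can serve infinitely many models, and Section 3.3 shows that no other use of memory does better. All proofs are in the Appendix.

### 3.2 SEARCH AND REVISION WITH A LEDGER

I now describe a procedure called SRL (search and revise with a ledger). The agent tests her current model against one alternate at a time, over trials of increasing length. The correct model might disagree with hers only on rare occasions, so evidence must be carried from one trial to another. She keeps it in a ledger with one entry per model. Only the entry under trial is kept to high precision.

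Fix a nonincreasing sequence of *resolutions* $\gamma_t\in\{1,\frac12,\frac14,\ldots\}$ such that

$$\gamma_t\to0,\qquad \gamma_tS_t\to\infty. \tag{5}$$

Suppose the current model forecasts $p$, the alternate forecasts $q$, and the resolution is $\gamma$. Define

$$g(x)=\frac{q(x)-p(x)}{q(x)+p(x)},\qquad u(x)=g(x)\,\mathbf 1\{|g(x)|\ge\gamma\},$$

$$D_\gamma(p,q)=\sum_x(p(x)+q(x))\,u(x)^2 .$$

Thus $D_\gamma$ is the part of $\Delta$ visible at resolution $\gamma$, and

$$D_\gamma\le\Delta\le D_\gamma+2\gamma^2. \tag{6}$$

Let $m=(p+q)/2$ and $y(x)=u(x)-\sum_{x'}m(x')u(x')$. When outcome $X$ occurs, the alternate's *score* $Y$ is $y(X)$ rounded at random to one of the two neighboring multiples of $\gamma$, so that $E[Y\mid X]=y(X)$. Bounded substitutes such as $g$ for the log likelihood ratio are familiar from robust estimation (Baraud, Birgé and Sart, 2017).

*Lemma 2:* The score satisfies $|Y|\le2$. If $X$ has distribution $p$, then $E\,e^{Y/12}\le1$. If $X$ has distribution $q$, then $E\,e^{-Y/12}\le e^{-D_\gamma(p,q)/48}$.

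Let $A_k=k^2(29k\,2^k)^k$. By (5), there are times $t_1<t_2<\cdots$ such that

$$\gamma_t\le2^{-k}\quad\text{and}\quad\gamma_tS_t\ge A_k\qquad\text{for all }t\ge t_k. \tag{7}$$

Trial $k$ consists of the periods $t_k\le t<t_{k+1}$. Fix a search distribution $\mu$ with $\mu(\omega)>0$ for all $\omega$. A *draw at level $k$* is $\min(J,k)$, where $J$ is a fresh sample from $\mu$.

The agent begins with current model $c=1$, and stores nothing before $t_1$. All ledger entries $z_1,z_2,\ldots$ begin at zero. During trial $k$ only $z_1,\ldots,z_k$ need be stored. The trial runs as follows.

- At the start, she selects the alternate $a_k$ by a draw at level $k$.
- In each period she announces the forecasts of $c$. If $|z_{a_k}|<12k$, she adds to $z_{a_k}$ the alternate's score at resolution $\gamma_t$. Otherwise the entry is frozen for the rest of the trial.
- At the end, she rounds $z_{a_k}$ down to a multiple of $2^{-k}$. If $z_{a_k}\ge12a_k$, she *revises*: she replaces $c$ by a new draw at level $k$ and resets the whole ledger to zero.

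Replacing a rejected hypothesis by a random one is an idea used by Foster and Young (2003).

*Theorem 3:* SRL stays within the budget $(S_t)$. The expected number of revisions is at most $\omega^*-1+5/(2\mu(\omega^*))$, and with probability 1,

$$\sum_tD_{\gamma_t}(p_t,p_t^*)<\infty. \tag{8}$$

In other words, the agent settles on a model whose total visible error is finite. This holds at any resolution coarser than $1/S_t$ by a factor tending to infinity.

*Corollary 4:* SRL achieves (1). If $\sum_t\gamma_t^2<\infty$, it also achieves (2) and (3).

These results concern the long run. The trials can be very long when the budget is small, and I make no claim that SRL learns quickly.

### 3.3 WHAT SMALLER BUDGETS CANNOT DO

Cover's result might suggest that a clock makes bounded memory sufficient. It does not when the agent is not told in advance at which periods the models will disagree.

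*Theorem 5:* For every agent with a bounded budget, there are two models of independent binary events such that, under one of them, (1) fails with positive probability.

The proof uses Ramsey's theorem to find a set of periods along which the clock is useless. An argument about recurrent states, in the spirit of Hellman and Cover (1970), then applies.

The necessity of (4) rests on a bound for the evidence a memory can retain.

*Lemma 6:* Let $0\le\varepsilon_t\le1/4$. Let the $X_t$ be independent and binary, with $\Pr(X_t=1)=1/2$ under model 1 and $\Pr(X_t=1)=1/2+\varepsilon_t$ under model 2. For any agent with budget $(S_t)$ and any $n$, the laws of $M_{n+1}$ under the two models are at total variation distance at most

$$\frac43\Big(\sum_{t\le n}\varepsilon_t^3S_t\Big)^{1/3}.$$

The cube root agrees with the threshold of Braverman, Garg and Zamir (2021). Here both the biases and the memory must be allowed to vary with time. The proof was suggested by Krylov's (1980) estimates for the occupation measure of a diffusion.

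*Theorem 7:* Suppose $\sum_tS_t^{-2}=\infty$, and let $0<\delta\le1/4$. There is a pair of models of independent binary events, depending only on $\delta$ and the budget, with the following property. For every agent with this budget, (2) fails with probability at least $1/2-\delta$ under one of the two models. The same is true of (3).

Thus below the threshold, even an agent designed for these two models can guarantee little more than she would get by tossing a coin to choose between them.

## 4 PROCESSES OUTSIDE THE SEARCH SPACE

So far one of the models has been correct. In a sequence problem it is enough that the truth be absolutely continuous with respect to their mixture. Let $P_\omega$ be the law of the whole sequence under model $\omega$, and let $\nu=\sum_\omega\alpha_\omega P_\omega$ for any prior with all $\alpha_\omega>0$.

*Corollary 8:* Suppose the data have law $R\ll\nu$. With probability 1, the distance from the one-step forecast of SRL to those of $R$ and $\nu$ tends to zero. If $\sum_t\gamma_t^2<\infty$, SRL merges with both $R$ and $\nu$.

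The case $R=\nu$ extends Laskey's Corollary 4. The agent tracks the larger-world mixture, and does so for all priors at once.

The corollary also covers uncountable families. Let $\mathcal X$ be finite, and suppose some probability measure merges with every member of a family $\mathcal C$. Ryabko (2010) showed that $\mathcal C$ then has a countable subfamily whose mixture dominates every member. SRL can be run on that subfamily. Hence any family that can be learned in total variation with unlimited resources can be learned with two models per period and any budget satisfying (4).

## A APPENDIX: PROOFS OF RESULTS

I use standard martingale facts as found in Williams (1991): the convergence theorem and maximal inequality for nonnegative supermartingales, Lévy's upward theorem, and Lévy's conditional Borel–Cantelli lemma. Theorem 1 is proved after the results on which it depends.

*Proof of Lemma 2:* Write $D=D_\gamma(p,q)$, and let subscripts indicate the distribution of $X$. Since $|u|\le1$, we have $|y|\le2$. Since 2 is a multiple of $\gamma$, also $|Y|\le2$.

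By construction $E_qy+E_py=2E_my=0$. Also $E_qy-E_py=\sum(q+p)gu=D$. Hence $E_qY=D/2$ and $E_pY=-D/2$.

Next, $E_my^2\le E_mu^2=D/2$. Because $|u|\le u^2/\gamma$, we have $E_m|y|\le2E_m|u|\le D/\gamma$. The conditional variance of the rounding is at most $\gamma|y(X)|$, so $E_mY^2\le3D/2$. As $p,q\le2m$, both $E_pY^2$ and $E_qY^2$ are at most $3D$.

Finally, $e^v\le1+v+v^2$ for $|v|\le1$. So $E_pe^{Y/12}$ and $E_qe^{-Y/12}$ are both at most

$$1-\frac D{24}+\frac{3D}{144}=1-\frac D{48}\le e^{-D/48}.$$

*Proof of Theorem 3:* Let $\mathcal G_t$ be generated by $\mathcal H_t$ and the agent's random numbers through period $t$, including the draws that select her models for period $t+1$. Given $\mathcal G_{t-1}$, the outcome $X_t$ has distribution $p^*_t$.

*Step 1: memory.* During trial $k$, the names $c$ and $a_k$ each take at most $k$ values. An entry receives a score only while its absolute value is below $12k$. All entries therefore lie in $[-12k-2,\,12k+2]$, and rounding down preserves this range.

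Entries other than $z_{a_k}$ are multiples of $2^{-k}$, so each takes at most $29k\,2^k$ values. The resolutions are nonincreasing powers of $1/2$ and are at most $2^{-k}$. So at the start of period $t$ the entry $z_{a_k}$ is a multiple of $\gamma_t$, and takes at most $29k/\gamma_t$ values. The number of states is at most $A_k/\gamma_t$, which is at most $S_t$ by (7).

*Step 2: revisions.* Suppose a revision installs $\omega^*$. Until the next reset, Lemma 2 shows that each $e^{z_j/12}$ is a nonnegative supermartingale starting at 1, since rounding down only decreases it. Thus $z_j$ reaches $12j$ with conditional probability at most $e^{-j}$. The conditional probability of another revision is at most $\sum_{j\ge1}e^{-j}<3/5$.

A revision at the end of a trial $k\ge\omega^*$ installs $\omega^*$ with probability at least $\mu(\omega^*)$. It is therefore the last revision with conditional probability at least $2\mu(\omega^*)/5$. There are at most $\omega^*-1$ earlier revisions, and the stated bound follows. In particular, with probability 1 there is a final current model $c_\infty$, held in all periods after some finite time $\tau$ with no further reset. Take $\tau$ to be the period of the last revision, or 0 if there is none.

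*Step 3: trials of the correct model.* Let $I_t=1$ if the alternate at period $t$ is $\omega^*$ and its entry is not frozen, and let $I_t=0$ otherwise. Let $Y_t$ be the score and $D_t=D_{\gamma_t}(p_t,p^*_t)$. By Lemma 2,

$$\exp\sum_{s\le t}I_s\Big(\frac{D_s}{48}-\frac{Y_s}{12}\Big)$$

is a nonnegative supermartingale, and so is bounded with probability 1.

After $\tau$, the entry $z_{\omega^*}$ equals $\sum_{\tau<s\le t}I_sY_s$ less the losses from rounding down. These losses total at most $\sum_k2^{-k}=1$. Hence there is a finite random $C$ such that at the end of every period $t>\tau$,

$$z_{\omega^*}\ge\frac14\sum_{s\le t}I_sD_s-C. \tag{A-1}$$

No further revision occurs, so $z_{\omega^*}<12\omega^*$ at the end of every later trial. It follows that $\sum_sI_sD_s<\infty$.

Now consider a trial $k$ after $\tau$ with $a_k=\omega^*$. The entry cannot freeze at $12k$ or above, because that would cause a revision. By (A-1), it cannot freeze at $-12k$ or below once $12k>C$. So $I_t=1$ throughout all but finitely many such trials. Define

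$$\eta_k(j)=\sum_{t_k\le t<t_{k+1}}D_{\gamma_t}(p_{jt},p^*_t).$$

We have shown that $\sum_k\mathbf 1\{a_k=\omega^*\}\,\eta_k(c_\infty)<\infty$ with probability 1.

*Step 4: the remaining trials.* Fix $j$. The $\eta_k(j)$ are $\mathcal H_\infty$-measurable. The $a_k$ are independent of each other and of $\mathcal H_\infty$. Therefore

$$E\Big[\exp\Big(-\sum_k\mathbf 1\{a_k=\omega^*\}\eta_k(j)\Big)\,\Big|\,\mathcal H_\infty\Big]\le\prod_{k\ge\omega^*}\Big(1-\mu(\omega^*)\big(1-e^{-\eta_k(j)}\big)\Big).$$

The product is zero whenever $\sum_k\eta_k(j)=\infty$. So with probability 1, simultaneously for all $j$, finiteness of the sum over trials with $a_k=\omega^*$ implies finiteness of the sum over all trials. Taking $j=c_\infty$ gives (8).

*Proof of Corollary 4:* Let $g_t$ be the function $g$ for the pair $(p_t,p_t^*)$. Fix $\epsilon>0$. Once $\gamma_t\le\epsilon$,

$$\Pr\big(|g_t(X_t)|\ge\epsilon\mid\mathcal G_{t-1}\big)\le D_t/\epsilon^2.$$

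By (8) and the conditional Borel–Cantelli lemma, $g_t(X_t)\to0$ with probability 1. The ratio in (1) equals $(1-g_t(X_t))/(1+g_t(X_t))$, so (1) holds. If $\sum\gamma_t^2<\infty$, then (2) follows from (6) and (8).

For (3), I use the classical link between Hellinger sums and merging (cf. Kabanov, Liptser and Shiryaev, 1977). A direct proof is given because the models may assign zero probabilities. Fix a model $j$, and let $h_s\le\Delta(p_{js},p^*_s)$ be the squared Hellinger distance between $p_{js}$ and $p^*_s$. The agent has a final model and $\Omega$ is countable. It therefore suffices to show that $\|P^t_j-P^t_{\omega^*}\|\to0$ almost surely on the event $\{\sum_sh_s<\infty\}$.

Fix $t$, the outcomes before $t$, and $0<\epsilon<1$. Let $\sigma$ be the first $s\ge t$ with $h_t+\cdots+h_s>\epsilon$. Whether $\sigma=s$ is known before $X_s$ is observed. Let $Q$ be the law that uses the forecasts of $j$ before $\sigma$, and those of $\omega^*$ from $\sigma$ on. Along every path, the squared Hellinger distances between the forecasts of $Q$ and $P^t_{\omega^*}$ sum to at most $\epsilon$.

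The Hellinger affinity $\sum\sqrt{QP^t_{\omega^*}}$ over any finite horizon is then at least $1-\epsilon/2$. This follows by induction on the horizon: if the first step has squared distance $h$, the affinity is at least $(1-h/2)(1-(\epsilon-h)/2)\ge1-\epsilon/2$. Total variation is at most the square root of one minus the squared affinity, so $\|Q-P^t_{\omega^*}\|\le\sqrt\epsilon$.

The laws $Q$ and $P^t_j$ can be coupled to agree before $\sigma$. Thus $\|Q-P^t_j\|\le Q(\sigma<\infty)\le P^t_{\omega^*}(\sigma<\infty)+\sqrt\epsilon$. For any $n\le t$ we obtain

$$\|P^t_j-P^t_{\omega^*}\|\le2\sqrt\epsilon+\Pr\Big(\sum_{s\ge n}h_s>\epsilon\,\Big|\,\mathcal H_{t-1}\Big).$$

As $t\to\infty$, the last term converges almost surely to the indicator of $\{\sum_{s\ge n}h_s>\epsilon\}$. When $\sum h_s<\infty$, this indicator is zero for large $n$. Letting $\epsilon\to0$ along a sequence gives (3).

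*Proof of Theorem 5:* Label the states $1,\ldots,S$, defining the agent's rules arbitrarily on unused states. Certain periods will be called *informative*. In these, model $i\in\{1,2\}$ gives probability $i/3$ to $X_t=1$. In all other periods both models give probability $1/2$.

For $v<w$, let $K^x(v,w)$ be the transition matrix from $M_v$ to $M_w$ when $v$ is informative, $X_v=x$, and no period strictly between them is informative. Let $o_v(s)$ be the probability that, in state $s$ at an informative period $v$, the agent gives $X_v=1$ a probability above $1/2$. The triple $(K^0(v,w),K^1(v,w),o_v)$ lies in a compact metric space. Distance is the largest total variation distance between corresponding rows, or difference between corresponding values of $o$.

Apply Ramsey's theorem for pairs repeatedly, using finer and finer finite partitions of this space. This gives infinite sets $N_1\supset N_2\supset\cdots$ such that the triples of pairs from $N_k$ form a set of diameter at most $2^{-k}$. The closures of these sets share a point $(K^0,K^1,o)$. Choose $v_1<v_2<\cdots$ with $v_k\in N_k$, and make exactly these periods informative.

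Under model $i$, the sequence $M_{v_k}$ is a Markov chain. Each row of its $k$th transition matrix is within $2^{-k}$ of the corresponding row of

$$Q_i=(1-i/3)K^0+(i/3)K^1.$$

Starting from any state at any $k\ge2$, it can therefore be coupled to agree forever with a homogeneous $Q_i$ chain, with probability at least $1/2$. The matrices $Q_1$ and $Q_2$ have the same positive entries, and hence the same recurrent states.

A finite homogeneous chain reaches a recurrent state almost surely. So there are a recurrent $s$ and a $k\ge2$ for which $M_{v_k}=s$ has positive probability under model 1. The same event has positive probability under model 2, since the two models are equivalent over finite horizons. Coupling again from this point shows that, under each model, $M_{v_k}=s$ infinitely often with positive probability.

Now $o_{v_k}(s)\to o(s)$, and the conditional Borel–Cantelli lemma applies. If $o(s)>0$, then under model 1 there is positive probability of infinitely many announcements above $1/2$ at informative periods. If $o(s)=0$, then under model 2 there is positive probability of infinitely many announcements at most $1/2$ at informative periods. At each such period the ratio in (1) is at least $3/2$ or at most $3/4$, whichever outcome occurs.

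*Proof of Lemma 6:* The models' forecasts are deterministic, so $M_{t+1}$ is generated from $(M_t,X_t)$ by a fixed kernel depending on $t$. Keep these kernels, and let the $X_t$ be independent with $\Pr(X_t=1)=\pi_t=1/2+\theta\varepsilon_t$, where $0\le\theta\le1$. Fix a set $A$ of states and let $\phi(\theta)=\Pr(M_{n+1}\in A)$. It suffices to bound $|\phi'(\theta)|$.

For fixed $\theta$, the process $F_t=\Pr(M_{n+1}\in A\mid M_t)$, $1\le t\le n+1$, is a martingale ending in an indicator. For $t\le n$ and states $s$ of positive probability, define

$$m_t(s)=\Pr(M_t=s),\qquad d_t(s)=E\big[\,|F_{t+1}-F_t|\;\big|\;M_t=s\big],$$

$$b_t(s)=E[F_{t+1}\mid M_t=s,X_t=1]-E[F_{t+1}\mid M_t=s,X_t=0].$$

The probability of $M_{n+1}\in A$ is affine in each $\pi_t$, with slope $\sum_sm_t(s)b_t(s)$. By Jensen's inequality, $d_t(s)\ge2\pi_t(1-\pi_t)|b_t(s)|\ge\frac38|b_t(s)|$. Hence

$$|\phi'(\theta)|\le\frac83\sum_{t,s}\varepsilon_t\,m_t(s)\,d_t(s). \tag{A-2}$$

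Orthogonality of martingale increments gives

$$\sum_{t,s}m_t(s)\,d_t(s)^2\le\operatorname{Var}F_{n+1}\le\tfrac14. \tag{A-3}$$

Now take an independent copy $(M'_t,F'_t)$ of the whole process. Then $|F_t-F'_t|$ is a submartingale. On the event $M_t=M'_t=s$, which has probability $m_t(s)^2$, it equals zero. Its conditional expected increase there is at least $d_t(s)$, because the increment of $F'$ is conditionally independent of that of $F$ and has mean zero. Summing over $t$ and $s$,

$$\sum_{t,s}m_t(s)^2\,d_t(s)\le E|F_{n+1}-F'_{n+1}|\le\tfrac12. \tag{A-4}$$

Write $\varepsilon md=(md^2)^{1/3}(m^2d)^{1/3}(\varepsilon^3)^{1/3}$. There are at most $S_t$ terms for each $t$. Hölder's inequality with (A-3) and (A-4) bounds the sum in (A-2) by $\frac12(\sum_{t\le n}\varepsilon_t^3S_t)^{1/3}$. Integrating over $\theta$ proves the lemma.

*Proof of Theorem 7:* Let $B_t=1+\sum_{s\le t}S_s^{-2}$, so that $B_t\to\infty$. Use the models of Lemma 6 with $\varepsilon_t=\delta/(S_t\sqrt{B_t})$. Then

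$$\sum_t\varepsilon_t^3S_t=\delta^3\sum_t\frac{B_t-B_{t-1}}{B_t^{3/2}}\le\delta^3\int_1^\infty v^{-3/2}\,dv=2\delta^3.$$

By Lemma 6, the two laws of $M_t$ are within $2\delta$ of each other for every $t$. The same then holds for the laws of anything the agent announces at period $t$. On the other hand, $B_t\le2B_{t-1}$, so

$$\sum_t\varepsilon_t^2=\delta^2\sum_t\frac{B_t-B_{t-1}}{B_t}\ge\frac{\delta^2}2\sum_t\ln\frac{B_t}{B_{t-1}}=\infty.$$

Consider (2). Let $W_t$ indicate that $|p_t(1)-p^*_t(1)|\ge\varepsilon_t/2$. No announcement is within less than $\varepsilon_t/2$ of both models. So the probabilities of $W_t=0$ under the two models sum to at most $1+2\delta$. Choose the correct model by a fair coin. Then $EW_t\ge1/2-\delta$, and the same bound holds for the mean of

$$V_n=\sum_{t\le n}\varepsilon_t^2W_t\Big/\sum_{t\le n}\varepsilon_t^2\ \in[0,1].$$

We have $\Delta(p_t,p_t^*)\ge\varepsilon_t^2W_t/4$, so (2) implies $V_n\to0$. By Fatou's lemma applied to $1-V_n$, the probability that (2) fails is at least $E\limsup V_n\ge1/2-\delta$. This bound must then hold under one of the two models.

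Consider (3). Since $\sum\varepsilon_t^2=\infty$, Kakutani's (1948) theorem makes $P^t_1$ and $P^t_2$ mutually singular for every $t$. No announced law is within less than $1/2$ of both. The probabilities of $\|P^t-P^t_{\omega^*}\|<1/2$ under the two models therefore sum to at most $1+2\delta$. By Fatou's lemma, so do the probabilities of (3).

*Proof of Theorem 1:* Necessity follows from Theorems 5 and 7. For sufficiency, Theorem 3 and Corollary 4 leave only the choice of resolutions.

If $S_t\to\infty$, let $\gamma_t$ be the largest power of $1/2$ not exceeding $S_t^{-1/2}$. Then (5) holds.

If (4) holds, choose $n_1<n_2<\cdots$ with $\sum_{t\ge n_i}S_t^{-2}\le8^{-i}$. Put $r_t=2^i$ for $n_i\le t<n_{i+1}$, and $r_t=1$ before $n_1$. Then $r_t$ increases to infinity and $\sum_t(r_t/S_t)^2<\infty$. Let $\gamma_t$ be the largest element of $\{1,\frac12,\ldots\}$ not exceeding $\min_{s\le t}r_s/S_s$. This sequence is nonincreasing and square summable. For $1<n\le t$, monotonicity of the budget gives

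$$S_t\min_{s\le t}\frac{r_s}{S_s}\ge\min\Big\{r_n,\ S_t\min_{s<n}\frac{r_s}{S_s}\Big\}.$$

The right side tends to $r_n$ as $t\to\infty$, and $n$ is arbitrary. Thus $\gamma_tS_t\to\infty$, and (5) holds.

*Proof of Corollary 8:* The theorem of Blackwell and Dubins (1962) states that if $R\ll\nu$, the conditional laws of the future under $R$ and $\nu$ approach each other in total variation, $R$-almost surely. It applies in particular to each $P_\omega$.

Under $P_\omega$, (6) and (8) show that the one-step forecasts of SRL approach those of $P_\omega$, and hence those of $\nu$. If $\sum\gamma_t^2<\infty$, Corollary 4 gives the same conclusion for laws of the entire future. These statements relating SRL to $\nu$ have probability 1 under every $P_\omega$, and therefore under $\nu$. Absolute continuity is preserved when the agent's independent random numbers are adjoined, so they also have probability 1 under $R$. Finally, $\nu$ merges with $R$, and the triangle inequality completes the proof.

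## References

Baraud, Y., Birgé, L. and Sart, M. A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae* 207, 425–517, 2017.

Berg, T., Ordentlich, O. and Shayevitz, O. Statistical inference with limited memory: A survey. arXiv:2312.15225, 2024.

Blackwell, D. and Dubins, L. Merging of opinions with increasing information. *Annals of Mathematical Statistics* 33, 882–886, 1962.

Braverman, M., Garg, S. and Woodruff, D.P. The coin problem with applications to data streams. In *Proceedings of FOCS*, 2020.

Braverman, M., Garg, S. and Zamir, O. Tight space complexity of the coin problem. In *Proceedings of FOCS*, 2021. Also ECCC TR21-083.

Cover, T.M. Hypothesis testing with finite statistics. *Annals of Mathematical Statistics* 40, 828–835, 1969.

Foster, D.P. and Young, H.P. Learning, hypothesis testing, and Nash equilibrium. *Games and Economic Behavior* 45, 73–96, 2003.

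Hellman, M.E. and Cover, T.M. Learning with finite memory. *Annals of Mathematical Statistics* 41, 765–782, 1970.

Hutter, M. Discrete MDL predicts in total variation. In *Advances in Neural Information Processing Systems 22*, 2009.

Kabanov, Yu.M., Liptser, R.Sh. and Shiryaev, A.N. On the question of absolute continuity and singularity of probability measures. *Mathematics of the USSR-Sbornik* 33, 203–221, 1977.

Kakutani, S. On equivalence of infinite product measures. *Annals of Mathematics* 49, 214–224, 1948.

Koplowitz, J. Necessary and sufficient memory size for m-hypothesis testing. *IEEE Transactions on Information Theory* 21, 44–46, 1975.

Krylov, N.V. *Controlled Diffusion Processes*. New York: Springer, 1980.

Laskey, K.B. The bounded Bayesian. In *Proceedings of the Eighth Conference on Uncertainty in Artificial Intelligence*, 1992. Posted on arXiv in 2013.

Poland, J. and Hutter, M. Asymptotics of discrete MDL for online prediction. *IEEE Transactions on Information Theory* 51, 3780–3795, 2005.

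Ryabko, D. On finding predictors for arbitrary families of processes. *Journal of Machine Learning Research* 11, 581–602, 2010.

Saad, E.M. and Blanchard, G. Constant regret for sequence prediction with limited advice. In *Proceedings of Algorithmic Learning Theory*, 2023.

Williams, D. *Probability with Martingales*. Cambridge: Cambridge University Press, 1991.
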